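# The Price of Ordinary Cuts in Circular Optimal Partial Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Transport on the circle is usually solved by cutting the circle open. For optimal partial transport, one cut is known to be optimal for all transported cardinalities, but on repeated support it may have to divide the copies of a point between the two ends of the interval. We bound what is lost by using only *ordinary* cuts, which pass between support points, for the costs $t^p$ with $p\ge1$. At a fixed cardinality, we find the exact worst-case ratio between the best ordinary cut and the circular optimum. For the quadratic cost it is $8/\sqrt{15}$, already in balanced transport. If one ordinary cut must serve all cardinalities, the worst-case ratio is $\Theta(B^{(p-1)/2})$ for fixed $p$, where $B$ is the number of support points. A second cut removes this growth. Every instance has two ordinary cuts such that, at each cardinality, one of them is within a factor $A^p$ of the optimum, for a large absolute constant $A$.

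## 1 Introduction

Optimal partial transport (OPT) compares two measures while leaving some of their mass unmatched (Caffarelli & McCann, 2010; Figalli, 2010). On the line, sorting makes the problem tractable. For periodic data such as hue, pitch class, or orientation, the standard way to reuse line methods is to choose an origin and unwrap the circle. When all atoms are distinct, a good origin loses nothing. Kolouri (2026) proved for $W_1$ that a single gap between support points is optimal for every number of transported pairs, and the COPT paper (Anonymous, 2027) extended this to convex costs.

Binned data have repeated support. There the common cut of COPT may be *virtual*: it passes through a support point and sends some copies to each end of the interval. The COPT paper gives a quadratic-cost instance on which every ordinary cut loses a factor $3/2$, and it observes losses of up to 21% on chroma data. It leaves open whether its cut theorem holds approximately for ordinary cuts, which are the cuts available to any method that only chooses an origin. For power costs, the answer depends on what the cut is asked to do.

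| Choice of ordinary cut | Worst-case cost ratio for $t^p$ | For $p=2$ |
|---|---|---|
| Best cut for a given cardinality or penalty | exactly $R_p$, defined in (4) | $8/\sqrt{15}\approx2.066$ |
| One cut for all cardinalities | $\Theta_p(B^{(p-1)/2})$ | $\Theta(\sqrt B)$ |
| Better of two cuts, for all cardinalities | between $R_p$ and $A^p$ | $\Theta(1)$ |
| One cut for all penalties | between $R_p$ and $\max(2^p,3)$ | at most $4$ |

**Contributions.** For power costs, we give 1) the sharp constant at a fixed cardinality, through an inequality between cyclic shifts (Theorem 1 and Lemma 1); 2) lower and upper bounds of the same order for one common ordinary cut (Theorem 2); 3) a bound for two cuts that is independent of the instance (Theorem 3); and 4) extensions to penalties and real weights (Section 6).

## 2 Related Work

For balanced $W_1$, an ordinary cut is always optimal (Werman et al., 1986; Cabrelli & Molter, 1995). Rabin et al. (2011) prove the cut formula for convex costs and distinct atoms of equal weight. Delon et al. (2010) treat general measures by minimizing a convex function of a mass shift, and we use their shift parametrization and its convexity.

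On the line, Bai et al. (2023) solve OPT for one penalty, while Chapel & Tavenard (2025) and Angrick et al. (2026) compute all cardinalities. On the circle, we rely on the nested optimal plans of Kolouri (2026) and Anonymous (2027). Kolouri also shows that a poorly chosen cut can lose an unbounded factor on distinct support, where another cut is exact. Our lower bounds hold for every ordinary cut of the instance. To our knowledge, $3/2$ was the largest such ratio exhibited for $p=2$, and no upper bound was known for $p>1$.

An ordinary cut replaces a cycle by a spanning path. A random cut stretches each distance by at most $2$ in expectation, a basic example for low-stretch spanning trees (Alon et al., 1995). That argument does not apply here, because higher moments of the stretch are unbounded.

## 3 Background

Let $X$ and $Y$ be nonempty lists of $n$ sources and $m$ targets of unit mass on $\mathbb R/\mathbb Z$. Put $N=n+m$ and $K=\min(n,m)$, and let $B$ be the number of distinct locations. Moving an atom a distance $t$ costs $t^p$, with $p\ge1$.

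Order all atoms cyclically, with a fixed order among coincident copies. Consecutive atoms are separated by a *rank gap* $g$ of length $\ell_g\ge0$. The $B$ gaps of positive length are the *support gaps*, and they form the set $\mathcal G$. An ordinary cut is a cut in a support gap.

Let $C_k$ be the least cost of a matching with $k$ pairs under the geodesic distance. Let $C_k^g\ge C_k$ be the least cost on the line obtained by cutting at $g\in\mathcal G$. As minimum-cost flow values, both profiles are nondecreasing and convex in $k$.

We use the following result (Anonymous, 2027, Lemma 1, Proposition 1, and their proofs). There are a rank gap and matchings $M_0,\dots,M_K$ with two properties on the line cut at that gap.

1. $M_k$ is the sorted matching of its $2k$ *active* atoms and has cost $C_k$. Viewing each pair as an arc from source to target, no arc passes over an inactive atom.
2. $M_k$ arises from $M_{k-1}$ by activating a source and a target that bound a *cell* $I_k$, an interval with no inactive atom inside, and rematching only within $I_k$.

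We also call $k$ the *time*. The *flow* $f_k(g)$ is the signed number of arcs of $M_k$ crossing $g$. These arcs all have the same direction, so there are $|f_k(g)|$ of them. Moreover, $f_k=f_{k-1}\pm\mathbf 1_{I_k}$. Deleting the arcs that cross $g$ gives

$$C^g_{k-|f_k(g)|}\le C_k. \tag{1}$$

The arcs can also be rerouted. Fix $k\ge1$, write the pairs of $M_k$ in order as $(x_j,y_j)$, and extend by $x_{j+k}=x_j+1$ and $y_{j+k}=y_j+1$. The *shift* $s\in\mathbb Z$ pairs $x_j$ with $y_{j+s}$, at cost

$$\Phi(s)=\sum_{j=1}^k|y_{j+s}-x_j|^p,\qquad \Phi(0)=C_k.$$

If a lift of $g$ lies between $x_i$ and $x_{i+1}$, then the $j$th pair crosses it

$$\text{forward iff } i-f_k(g)-s<j\le i,\qquad \text{backward iff } i<j\le i-f_k(g)-s. \tag{2}$$

Thus shifting adds $s$ to every flow, and

$$C_k^g\le\Phi(-f_k(g)). \tag{3}$$

## 4 Method

### 4.1 A Fixed Cardinality

Let $E_p$ be the piecewise linear function with $E_p(t)=t^p$ at the positive integers, and define

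$$R_p=\sup_{\tau>0}\left(\frac1{E_p(1+\tau)}+\frac1{E_p(1+1/\tau)}\right)^{-1}. \tag{4}$$

**Theorem 1 (Sharp ratio).** *For every $p\ge1$, every instance, and every $k$,*
$$\min_{g\in\mathcal G}C_k^g\le R_p\,C_k.$$
*No smaller constant is valid, even when $n=m=k$. We have $R_1=1$, $R_2=8/\sqrt{15}$, $2^{p-1}\le R_p\le2^p$, and $R_p/2^p\to1$ as $p\to\infty$.*

Ordinary cuts can fail only when the flow changes sign at support points without vanishing on any support gap. The two candidates are then the gaps whose flows are closest to zero from above and from below. One inequality controls both.

**Lemma 1 (Shift inequality).** *Let $\alpha,\beta$ be positive integers such that no support gap has $-\beta<f_k(g)<\alpha$. Then*
$$\frac{\Phi(\beta)}{E_p(1+\beta/\alpha)}+\frac{\Phi(-\alpha)}{E_p(1+\alpha/\beta)}\le C_k.$$

Appendices A.1 and A.2 prove the lemma and the theorem, using the instances of Section 5.1.

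### 4.2 One Cut for the Profile

The cut in Theorem 1 depends on $k$. For $p>1$, this dependence cannot be removed at the price of any constant factor.

**Theorem 2 (One common cut).** *Let $p\ge1$. Every instance has a gap $g\in\mathcal G$ such that*
$$C_k^g\le18^pB^{(p-1)/2}\,C_k\qquad\text{for all }k.$$
*Conversely, for every $B\ge3$ there is an instance with $B$ support points and fewer than $4B$ atoms in which every $g\in\mathcal G$ has a cardinality $k$ with*
$$C_k^g\ge2^{-p}(B-1)^{(p-1)/2}\,C_k>0.$$

The square root comes from two opposing estimates. Suppose that every cut loses a factor $D$ at some time. At a suitably chosen time, rerouting is expensive, so the gaps with little flow must be long in total. But each of them can fail only at an earlier time, when it is crossed cheaply, so they must be short in total. Each estimate involves one factor $D$. Appendix A.3 proves the upper bound, and Section 5.2 proves the lower bound.

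### 4.3 Two Cuts for the Profile

**Theorem 3 (Two common cuts).** *There is an absolute constant $A$ such that, for every $p\ge1$, every instance has gaps $g_1,g_2\in\mathcal G$ with*
$$\min\{C_k^{g_1},C_k^{g_2}\}\le A^p\,C_k\qquad\text{for all }k.$$

The proof gives $A=5\cdot10^6$, which we have not optimized. To choose the cuts, we record the flow that each gap has carried, giving more weight to flow carried while the total cost was small. With $0/0=0$, define the *load*

$$\kappa_k(g)=\max_{j\le k}\frac{|f_j(g)|}{w_j},\qquad w_j=C_j^{1/(2p)}.$$

Let $d_k(g,g')$ be the smaller of the numbers of inactive atoms on the two arcs between $g$ and $g'$ at time $k$, with $d_k(g,g)=0$.

**Lemma 2 (Persistent gap).** *For every $T\le K$, there is a gap $g\in\mathcal G$ such that $\kappa_k(g)\le8\kappa_k(g')$ for $g'\in\mathcal G$ whenever $k=T$, or $k<T$ and $d_k(g,g')=0$.*

We call such a gap *$T$-persistent*. The first cut $g_1$ is $K$-persistent. The second is $T$-persistent for the last time $T$ at which some gap has a much smaller load than $g_1$.

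Additional flow is cheap near a persistent gap. Depending on their types, the nearby inactive atoms can then replace either the pairs crossing this gap or the pairs crossing the other cut. Appendices A.4 and A.5 give the proofs.

## 5 Extremal Instances

Both constructions have a point $S$ carrying only sources and a point $S'$ carrying only targets. Every other support point carries equally many sources and targets.

### 5.1 Sharpness at a Fixed Cardinality

Fix positive integers $\alpha,\beta$, and put $\gamma=1+\beta/\alpha$ and $\gamma'=1+\alpha/\beta$. Place $\alpha+\beta$ sources at $S$ and $\alpha+\beta$ targets at $S'$. Divide each of the two arcs between them, of lengths $L$ and $1-L$, into $q$ equal gaps. Each interior point carries $\alpha$ sources and $\alpha$ targets on the first arc, and $\beta$ of each on the second.

Moving every source one step toward $S'$ shows that $C_K\le c+c'$, where
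$$c=\alpha q(L/q)^p,\qquad c'=\beta q((1-L)/q)^p.$$

A cut in the second arc sends flow $\alpha+\beta$ along the first. In the sorted matching, the $\alpha$ sources at an interior point then move $\lfloor\gamma+i/\alpha\rfloor$ steps for $i=0,\dots,\alpha-1$, except at a bounded number of points near $S'$. These step counts lie in $\{\lfloor\gamma\rfloor,\lceil\gamma\rceil\}$ and have mean $\gamma$. The cut therefore costs at least $(1-o(1))E_p(\gamma)c$ as $q\to\infty$. Likewise, a cut in the first arc costs at least $(1-o(1))E_p(\gamma')c'$.

Choose $L$ so that $E_p(\gamma)c=E_p(\gamma')c'$. Then every ordinary cut has ratio at least
$$(1-o(1))\left(\frac1{E_p(\gamma)}+\frac1{E_p(\gamma')}\right)^{-1}.$$
The ratios $\beta/\alpha$ are dense in $(0,\infty)$, so $R_p$ cannot be lowered.

The example of Anonymous (2027) is the case $\alpha=\beta=1$ and $q=2$. For $p=2$, symmetric instances of this family approach only the ratio $2$, whereas $(\alpha,\beta)=(3,4)$ approaches $221/107\approx2.0654$.

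### 5.2 An Instance Without a Good Common Cut

Let $q=B-1$ and $\eta=\frac12q^{-(p-1)/(2p)}$. Place $q$ sources at $S$ and $q$ targets at $S'$. One arc between them is a single gap of length $\eta$. The other is divided into $q$ equal gaps, with one source and one target at each interior point. Thus $N=4q-2$ and $K=2q-1$.

*A cut in the divided arc fails at $k=q$.* Moving one source across each of its gaps gives $C_q\le q^{1-p}$. After the cut, a matching that avoids the gap of length $\eta$ has at most $q-1$ pairs. Indeed, on the side of $S$ each pair needs an interior target, and on the side of $S'$ it needs an interior source. Hence $C_q^g\ge\eta^p$, and the ratio is at least $2^{-p}q^{(p-1)/2}$.

*The cut in the single gap fails at $k=K$.* Using this gap gives $C_K\le q\eta^p$. After the cut, flow $q$ must travel a distance $1-\eta\ge\frac12$. Fewer than $2q$ pairs share a total displacement of at least $q/2$, so Jensen's inequality gives $C_K^g\ge2q\cdot4^{-p}$. The ratio is again at least $2^{-p}q^{(p-1)/2}$.

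Both circular costs are positive, since at most $q-1$ pairs can be matched at zero cost. This proves the lower bound of Theorem 2.

## 6 Penalized and Weighted Extensions

### 6.1 Penalties

For $\lambda>0$, let $V_\lambda=\min_k\{C_k+\lambda(N-2k)\}$, and define $V_\lambda^g$ from $C_k^g$ in the same way. Theorem 1 gives $\min_gV_\lambda^g\le R_pV_\lambda$. This is sharp, because for $n=m$ and $\lambda\ge\frac12$ both problems have an optimum that matches all atoms. The penalty also hides the failures of Section 5.2.

**Proposition 1 (One cut for all penalties).** *If $g\in\mathcal G$ minimizes $|f_K(g)|$, then $V_\lambda^g\le\max(2^p,3)\,V_\lambda$ for every $\lambda>0$.*

The proof is in Appendix A.6.

### 6.2 Weights and Other Costs

The upper bounds of Theorems 1–3 also hold for finitely supported measures with positive real weights, at every feasible transported mass. To see this, round the weights up to multiples of $1/r$ and apply the theorem to atoms of mass $1/r$. There are finitely many gaps, so the same gaps are chosen along a subsequence $r\to\infty$. The inequalities pass to the limit because the value of a feasible transport program is continuous in its masses.

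No constant covers all convex costs. For $h(t)=\max(t-\frac14,0)$, the instance of Section 5.1 with $\alpha=\beta=1$, $q=2$, and $L=\frac12$ has circular cost zero. Every ordinary cut forces a move of length $\frac12$.

## 7 Conclusion

For power costs, restricting to ordinary cuts loses exactly a factor $R_p$ in the worst case at one cardinality. Over the whole profile, one ordinary cut can lose a factor of order $B^{(p-1)/2}$, while two suitable cuts lose a factor bounded in terms of $p$ alone. We have not determined the best constants in Theorem 3 and Proposition 1, and we do not know whether either equals $R_p$.

## Reproducibility Statement

All results are theoretical. Sections 5 and 6 and Appendix A contain the proofs.

## Statement on AI Use

This paper and its proofs were produced by an AI system. They have not been machine-checked.

## A Proofs

### A.1 Proof of Lemma 1

Write $\Phi=P+Q$, where $P$ is the cost of the forward arcs and $Q$ that of the backward arcs. Put $\gamma=1+\beta/\alpha$ and $\gamma'=1+\alpha/\beta$, so that $1/\gamma+1/\gamma'=1$.

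**Step 1: isolating the forward arcs.** Contract every support gap with $f_k(g)\le-\beta$ to a point. Let $x'_j$ and $y'_j$ be the images of $x_j$ and $y_{j-\alpha}$. By (2), for $-\alpha\le s\le\beta$, forward arcs of the shift $s$ cross only gaps with $f_k\ge\alpha$, and backward arcs cross only contracted gaps. Hence $x'_j\le y'_j$, and the function
$$G(s)=\sum_{j=1}^k(y'_{j+s}-x'_j)^p,\qquad s\ge0,$$
satisfies $G(s+\alpha)=P(s)$ for $-\alpha\le s\le\beta$.

Apply the Monge inequality to $x'_j\le x'_{j+1}$ and $y'_{j+s}\le y'_{j+s+1}$, and sum over one period. This gives $2G(s)\le G(s-1)+G(s+1)$ for $s\ge1$, so $G$ is convex.

**Step 2: multiples of $\alpha$.** For an integer $t\ge1$,
$$y'_{j+t\alpha}-x'_j=(y'_{j+\alpha}-x'_j)+\sum_{i=1}^{t-1}\big(y'_{j+(i+1)\alpha}-y'_{j+i\alpha}\big).$$
Superadditivity of the $p$th power gives
$$(y'_{l+\alpha}-y'_l)^p\le(y'_{l+\alpha}-x'_l)^p-(y'_l-x'_l)^p.$$
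Applying Jensen's inequality to the $t$ terms and summing over $j$, we obtain
$$G(t\alpha)\le t^{p-1}\big[G(\alpha)+(t-1)(G(\alpha)-G(0))\big]=t^p\big(G(\alpha)-G(0)\big)+t^{p-1}G(0).$$

**Step 3: interpolation.** Let $t$ be random in $\{\lfloor\gamma\rfloor,\lceil\gamma\rceil\}$ with mean $\gamma$. Then $\mathbb E\,t^p=E_p(\gamma)$. Since $t$ and $t^{p-1}$ have nonnegative covariance, $\mathbb E\,t^{p-1}\le E_p(\gamma)/\gamma$. Convexity of $G$ now gives
$$P(\beta)=G(\gamma\alpha)\le\mathbb E\,G(t\alpha)\le E_p(\gamma)\big(P(0)-P(-\alpha)/\gamma'\big).$$
As $E_p(\gamma')\ge\gamma'$, it follows that
$$\frac{P(\beta)}{E_p(\gamma)}+\frac{P(-\alpha)}{E_p(\gamma')}\le P(0).$$
Reflecting the circle negates shifts and flows, exchanges $P$ with $Q$, and exchanges $\alpha$ with $\beta$. It yields the same inequality for $Q$. Adding the two proves the lemma. ∎

### A.2 Proof of Theorem 1

If some support gap has zero flow, it is exact by (1). If all flows are positive, with least value $\alpha$, then $x_j\le y_{j-\alpha}\le y_j$ for all $j$. Thus $\Phi(-\alpha)\le C_k$, and (3) again gives an exact cut. The case in which all flows are negative is symmetric.

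Otherwise, let $\alpha$ be the least positive flow and $-\beta$ the greatest negative flow. Lemma 1 gives $\min\{\Phi(\beta),\Phi(-\alpha)\}\le R_pC_k$, and (3) proves the upper bound. Section 5.1 proves sharpness.

To evaluate $R_p$, we may restrict (4) to $\tau\ge1$, where $E_p(1+1/\tau)=1+(2^p-1)/\tau\le2^p$. This gives $R_p\le2^p$, while $\tau=1$ gives $R_p\ge2^{p-1}$. For fixed $\tau>1$ and $p\to\infty$, we have $2^{-p}E_p(1+\tau)\to\infty$ and $2^{-p}E_p(1+1/\tau)\to1/\tau$. Letting $\tau\downarrow1$ shows that $R_p/2^p\to1$. For $p=1$, the sum in (4) is identically $1$.

For $p=2$ and $1\le\tau\le2$, substitute $v=(5\tau-1)/(\tau+3)\in[1,\frac95]$. The sum in (4) becomes
$$\frac1{5\tau-1}+\frac{\tau}{\tau+3}=\frac{3v+5/v}{16}\ge\frac{\sqrt{15}}8,$$
with equality at $v=\sqrt{5/3}$. For $2\le\tau\le3$, the sum is $1/(7\tau-5)+\tau/(\tau+3)$. This is at least $\frac12$ because $(3-\tau)(7\tau-5)\le9\le2(\tau+3)$. For $\tau\ge3$, the second term alone is at least $\frac12$. Since $\sqrt{15}/8<\frac12$, we conclude that $R_2=8/\sqrt{15}$. ∎

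### A.3 Proof of the Upper Bound in Theorem 2

We first bound the cost of a shift when some gaps carry little flow.

**Lemma A.1.** *Let $1\le F\le k$ be an integer, and let $L$ be the total length of the support gaps with $|f_k(g)|<F/4$. Then $\Phi(\pm F)^{1/p}\le9C_k^{1/p}+F^{1/p}L$.*

*Proof.* Call these gaps *light* and the other support gaps *heavy*. By Minkowski's inequality,
$$\Phi(\pm F)^{1/p}\le C_k^{1/p}+\big\|(x_{j+F}-x_j)_{j=1}^k\big\|_p.$$
Split each length $x_{j+F}-x_j$ into its light and heavy parts. The light parts are at most $L$ each and sum to $FL$, so their norm is at most $F^{1/p}L$.

Let $v=\lceil F/4\rceil$. By (2), a heavy gap in $[x_l,x_{l+v}]$ is crossed by arc $l$ or arc $l+v$ of $M_k$. Four consecutive intervals of this form cover $[x_j,x_{j+F}]$, so the heavy parts have norm at most $8C_k^{1/p}$. ∎

Put $D=18^pB^{(p-1)/2}$, and call $(g,k)$ *bad* if $C_k^g>DC_k$. Suppose that every support gap belongs to a bad pair. Choose a bad pair $(g_0,T)$ minimizing $|f_T(g_0)|-T$, and put $F=|f_T(g_0)|$. By (1), $F\ge1$, and hence $C_T>0$. We use the light gaps and the length $L$ of Lemma A.1 at time $T$.

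**Step 1: the light gaps are long.** By (3) and Lemma A.1, $(DC_T)^{1/p}<9C_T^{1/p}+F^{1/p}L$. Since $D^{1/p}\ge18$,
$$L^p>2^{-p}DC_T/F. \tag{A.1}$$

**Step 2: a light gap can fail only early.** Let $g$ be light, and fix a bad pair $(g,k)$. Flows change by at most one per step, so the choice of $(g_0,T)$ gives
$$F+k-T\le|f_k(g)|<F/4+|k-T|.$$
This forces $T-k>3F/8$, and therefore $T-k-|f_T(g)|>F/8$.

Let $\Lambda=C^g_{k+1}-C^g_k$, which is positive by convexity because $C_k^g>0$. By (1) and convexity, every $j$ satisfies
$$C_j\ge C^g_{j-|f_j(g)|}>DC_k+\Lambda\big(j-k-|f_j(g)|\big). \tag{A.2}$$
Taking $j=T$ gives $\Lambda<8C_T/F$.

**Step 3: the light gaps are short.** Assign to $g$ the number $\lambda\in2^{\mathbb Z}$ in $[\Lambda/D,2\Lambda/D)$. Let $j$ be the least minimizer of $C_j-\lambda j$, which depends only on $\lambda$. Then $j-k\ge(C_j-C_k)/\lambda$. Since $2\le\Lambda/\lambda\le D$, inequality (A.2) gives
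$$\Lambda|f_j(g)|>\Big(D-\frac\Lambda\lambda\Big)C_k+\Big(\frac\Lambda\lambda-1\Big)C_j\ge\frac{\Lambda C_j}{2\lambda}.$$
In particular $f_j(g)\ne0$, so $C_j>0$. Superadditivity along each arc gives $\sum_{g}|f_j(g)|\ell_g^p\le C_j$. The light gaps assigned to $\lambda$ therefore satisfy $\sum\ell_g^p\le2\lambda$.

Every assigned value is less than $16C_T/(DF)$. Summing the geometric series and applying Hölder's inequality, we obtain
$$L^p\le B^{p-1}\sum_{g\text{ light}}\ell_g^p\le\frac{64B^{p-1}C_T}{DF}.$$
Together with (A.1), this gives $D^2<2^{p+6}B^{p-1}$, contradicting $D^2=324^pB^{p-1}$. ∎

### A.4 Proof of Lemma 2

A cell that contains exactly one of $g,g'$ has one endpoint on each arc between them. After time $k$, at most $d_k(g,g')$ selected cells can do this. Therefore, for $j\ge k$,
$$\big|(f_j(g)-f_j(g'))-(f_k(g)-f_k(g'))\big|\le d_k(g,g'). \tag{A.3}$$
If $d_i(g,g')>0$, the cell $I_{i+1}$ cannot contain both gaps. Consequently,
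$$|f_j(g')-f_k(g')|\le d_k(g,g')\quad\text{if } d_i(g,g')>0\text{ for all }k\le i<j. \tag{A.4}$$

For $k<T$, divide $\mathcal G$ into classes by the equivalence relation $d_k=0$. At time $T$, use a single class. Classes only merge as time increases.

Let $k_0=T$, and let $e_0\in\mathcal G$ minimize $\kappa_T$. Given $e_i$ and $k_i$, let $k_{i+1}$ be the last time before $k_i$ at which the class of $e_i$ contains a gap with less than half its load. Let $e_{i+1}$ have least load in that class at that time. When no such time exists, stop with $g=e_r$ and set $k_{r+1}=-1$.

For $i<r$, put $b_i=\kappa_{k_{i+1}}(e_i)$, and put $b_r=0$. Loads are nondecreasing in time, so $b_{i+1}\le b_i/2$. By (A.3), the flows of $e_i$ and $e_{i+1}$ differ by a constant from time $k_{i+1}$ on. This constant has absolute value at most $\frac32b_iw_{k_{i+1}}$. Up to that time, the load of $e_{i+1}$ is at most $b_i/2$. Since $w$ is nondecreasing,
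$$\kappa_k(e_{i+1})\le\kappa_k(e_i)+\tfrac32b_i\qquad\text{for all }k.$$

If $k_{i+1}<k\le k_i$, then $g$ and $e_i$ are in the same class at time $k$, and
$$\kappa_k(g)\le\kappa_k(e_i)+3b_i\le4\kappa_k(e_i).$$
By construction, $\kappa_k(e_i)$ is at most twice the least load in this class. ∎

### A.5 Proof of Theorem 3

Delete the atoms that are inactive in $M_K$. This preserves every $C_k$ and cannot decrease a line cost. Each new support gap contains an original one. We may therefore assume $n=m=K$, and we apply Section 3 to this balanced instance.

Number the rank gaps periodically. For $H\subseteq\mathcal G$ and an integer $s\ge1$, define
$$\|H\|_s=\Bigg(\sum_{r=1}^N\Big(\sum_{i=r}^{r+s-1}\ell_i\mathbf 1_H(i)\Big)^p\Bigg)^{1/p}.$$
This quantity is monotone and subadditive in both $H$ and $s$. The next three lemmas show that it controls the cost of adding pairs, that it is small on gaps of large load, and that gaps near a persistent gap have large load.

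**Lemma A.2 (Insertion).** *Consider a matching of cost $c$ on the line obtained from an ordinary cut, and an integer $u\ge1$. Let $J$ be an interval of consecutive atoms on this line whose support gaps lie in $H$. Suppose that $J$ contains at most $8u$ unmatched atoms, among them $b$ sources and $b$ targets, where $b\le u$. Then there is a line matching with $b$ more pairs and cost at most $(2c^{1/p}+\|H\|_{10u})^p$.*

*Proof.* Let $W$ be the $p$th root of the optimal line cost between multisets of equal size. It is a metric. Doubling both multisets multiplies it by $2^{1/p}$, and adding a common multiset does not increase it.

Let $X',Y'$ be the matched sources and targets, let $Z=X'+Y'$, and let $U,V$ be the $b$ new sources and targets. The triangle inequality through $Z+2U$ and $Z+2V$ gives
$$2^{1/p}W(X'+U,Y'+V)\le2c^{1/p}+W(Z+2U,Z+2V).$$

Match $Z+2U$ with $Z+2V$ in rank order. Atoms outside $J$ are matched with themselves. The counting functions of the two lists differ from that of $Z$ by amounts in $[0,2b]$. So a pair of distinct atoms has fewer than $2b$ atoms of $Z$ between its endpoints, and it spans at most $2b+8u\le10u$ rank gaps. Each atom is the left endpoint of at most two pairs. Hence $W(Z+2U,Z+2V)\le2^{1/p}\|H\|_{10u}$. ∎

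**Lemma A.3 (Loaded gaps).** *Let $\theta,w>0$ with $w\ge w_j$, and let $H=\{g\in\mathcal G:\kappa_j(g)\ge\theta\}$. For every integer $s\ge\theta w$, we have $\|H\|_s\le72\,sw/\theta$.*

*Proof.* **Step 1: one matching.** Suppose that every gap of a set $H'$ is crossed by at least $q\ge1$ arcs of a matching of cost $c$, where $q$ is an integer. Put $v=\lceil q/2\rceil$. A window of $v$ consecutive rank gaps has $v-1$ interior atoms. If it meets $H'$, at least $q-(v-1)\ge v$ arcs contain it entirely.

The windows inside an arc of length $t$ have length at most $t$ each and at most $vt$ in total. Their $p$th powers therefore sum to at most $vt^p$. Double counting gives $\|H'\|_v\le c^{1/p}$.

**Step 2: flow at any earlier time.** Suppose that each $g\in H'$ has $|f_l(g)|\ge\phi>0$ at some time $l\le T$. We claim that
$$\|H'\|_s\le18(s/\phi)\,C_T^{1/p}\qquad\text{for integers }s\ge\phi. \tag{A.5}$$

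A selected cell contains or is disjoint from each earlier one. Hence $f_T-f_{i-1}$ has a constant value $\sigma_i$ on $I_i$, for $i\le T$. For $g\in H'$ and its time $l$, each of $f_T(g)-f_l(g)$ and $f_T(g)-f_0(g)$ is zero or equals $\sigma_i$ for a cell containing $g$. Their difference has absolute value at least $\phi$. So $g$ lies in a cell with $|\sigma_i|\ge\phi/2$.

The inclusion-maximal cells with this property are disjoint. On each such $I_i$, take the arcs of $M_{i-1}$ inside it, and let $M'$ be the union. The part inside $I_i$ costs the sum of the increments $C_r-C_{r-1}$ of the earlier cells $I_r\subset I_i$. All increments are nonnegative, so $M'$ costs at most $C_T$.

On $I_i$ we have $|f_T|+|f_{i-1}|\ge\phi/2$. Thus every gap of $H'$ is crossed by at least $\phi/4$ arcs of $M_T$ or of $M'$. Step 1 gives $\|H'\|_v\le2C_T^{1/p}$ for an integer $v\ge\phi/8$. Since $\lceil s/v\rceil\le9s/\phi$, subadditivity proves (A.5).

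**Step 3: cost scales.** For $i\ge0$, let $H_i$ contain the gaps with $|f_l(g)|\ge\theta w_l$ at some time $l\le j$ satisfying $2^{-i-1}w<w_l\le2^{-i}w$. These sets cover $H$. Apply (A.5) with $\phi=2^{-i-1}\theta w$ and the last time $T$ with $w_T\le2^{-i}w$. Since $C_T^{1/p}=w_T^2$, it gives $\|H_i\|_s\le36\cdot2^{-i}sw/\theta$. Summing over $i$ proves the lemma. ∎

For a time $k$, let $k^+\in[k,K]$ be the last time with $w_{k^+}\le24w_k$.

**Lemma A.4 (Neighborhood).** *Let $g$ be $T$-persistent, let $k\le T$, and suppose that $a=\kappa_k(g)w_k>0$. Every $g'\in\mathcal G$ with $d_k(g,g')\le2a$ satisfies $\kappa_{k^+}(g')\ge\kappa_k(g)/8$.*

*Proof.* Let $j\ge k$ be the first time with $d_j(g,g')=0$ or $j=T$. Persistence gives $\kappa_j(g')\ge\kappa_k(g)/8$. Let the maximum defining $\kappa_j(g')$ be attained at time $i\le j$. If $i\le k^+$, we are done.

Otherwise $w_i>24w_k$, so $|f_i(g')|>3a$. By (A.4), $|f_k(g')|>a$, and hence $\kappa_k(g')>\kappa_k(g)$. ∎

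**Choice of the cuts.** Let $g_1$ be $K$-persistent. Let $T$ be the last time at which
$$\min_{g\in\mathcal G}\kappa_T(g)<\kappa_T(g_1)/264,$$
and let $g_2$ be $T$-persistent. Then
$$\kappa_T(g_1)>33\,\kappa_T(g_2). \tag{A.6}$$
If no such time exists, put $T=-1$ and $g_2=g_1$.

Fix $k$. Put $\kappa=\max\{\kappa_k(g_1),\kappa_k(g_2)\}$ if $k\le T$, and $\kappa=\kappa_k(g_1)$ otherwise. Let $a=\kappa w_k$ and $u=\lfloor a\rfloor$. Then $|f_k(g_1)|\le u$, and also $|f_k(g_2)|\le u$ when $k\le T$. If $u=0$, the cut $g_1$ is exact, so assume $u\ge1$.

Define $H=\{g\in\mathcal G:\kappa_{k^+}(g)\ge\kappa/264\}$. Apply Lemma A.3 with $j=k^+$, $w=24w_k$, and $s=10u$. Since $u\le\kappa w_k$, it gives
$$\|H\|_{10u}\le72\cdot10\cdot24\cdot264\;C_k^{1/p}. \tag{A.7}$$

We will cut at one of the two gaps, delete the $b\le u$ arcs of $M_k$ that cross it, and restore $b$ pairs by Lemma A.2. By (A.7), the resulting cost is at most $(5\cdot10^6)^pC_k$. It remains to find a suitable interval whenever $b\ge1$.

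**Case 1: $H=\mathcal G$.** Cut at $g_1$. After the deletion, there are equally many unmatched sources and targets, and at least $b$ of each. Divide these atoms, in line order, into consecutive groups of between $2b$ and $4b$ atoms.

Some group is at least half sources, and some group is at least half targets. Hence one group, or two adjacent groups together, contain $b$ atoms of each type. The interval that they span satisfies the hypotheses of Lemma A.2.

**Case 2: $H\ne\mathcal G$.** We first show that $k^+\le T$. Suppose otherwise. Then $\kappa_{k^+}(g_1)\ge\kappa$, which is immediate for $k>T$ and follows from (A.6) for $k\le T$. The choice of $T$ now gives $H=\mathcal G$, a contradiction.

Next we show that $d_k(g_1,g_2)>2a$. Suppose otherwise. Then $\kappa\le8\kappa_T(g_2)$. This is immediate if $\kappa=\kappa_k(g_2)$, and it follows from Lemma A.4 and $k^+\le T$ if $\kappa=\kappa_k(g_1)$. By (A.3), $|f_j(g_1)-f_j(g_2)|\le4a$ for all $j\ge k$. Therefore
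$$\kappa_T(g_1)\le\kappa_T(g_2)+4\kappa\le33\,\kappa_T(g_2),$$
contradicting (A.6).

Let $g$ be the one of $g_1,g_2$ that attains $\kappa$, and let $\bar g$ be the other. Each arc between them contains more than $2u$ inactive atoms. Let $J^-$ and $J^+$ be the intervals on the two sides of $g$ that extend to the $2u$th inactive atom. Name them so that any arcs crossing $g$ run from $J^-$ to $J^+$. The endpoints of those arcs lie in these intervals, because no arc passes over an inactive atom.

The interval $J=J^-\cup g\cup J^+$ avoids $\bar g$, and Lemma A.4 places all of its support gaps in $H$. There are three possibilities.

- If $J^+$ contains at least $u$ inactive sources, cut at $g$. The deletion frees $b$ targets in $J^+$, and we use the interval $J^+$.
- If $J^-$ contains at least $u$ inactive targets, cut at $g$. The deletion frees $b$ sources in $J^-$, and we use the interval $J^-$.
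- Otherwise, $J^-$ contains at least $u$ inactive sources and $J^+$ at least $u$ inactive targets. Cut at $\bar g$ and use the interval $J$.

In each case the chosen interval avoids the cut and contains at most $6u$ unmatched atoms, so Lemma A.2 applies. ∎

### A.6 Proof of Proposition 1

Let $k$ attain $V_\lambda$, and put $r=K-k$ and $s=\max\{|f_K(g)|-r,0\}$. Flows change by at most one per step. Hence every support gap has $|f_k|\ge s$, while $|f_k(g)|\le s+2r$.

Lemma 1 with $\alpha=\beta=s$ gives $\Phi(\pm s)\le2^pC_k$, and this is trivial for $s=0$. Choose the sign that moves the flow at $g$ toward zero, and delete the at most $2r$ arcs that still cross $g$. Since $N-2k\ge2r$,
$$V_\lambda^g\le2^pC_k+\lambda(N-2k+4r)\le2^pC_k+3\lambda(N-2k)\le\max(2^p,3)\,V_\lambda.\qquad∎$$
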